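# A linear-size representer theorem for the global identification of nonlinear port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shali and van Waarde reduced the kernel-based identification of a port-Hamiltonian system with $n$ states from $N$ samples to a nonconvex semidefinite problem in $n^2N^2+2nN$ unknowns. We sharpen their representer theorem. Every stationary point is an explicit function of $2nN$ numbers, and the problem is equivalent to an unconstrained, continuously differentiable one in at most $nN$ unknowns. The first count is optimal up to a factor of two. The reduction yields an algorithm that converges to a single stationary point whose cost is within any prescribed relative error of the global minimum. For Gaussian kernels, fixed $n$ and instances of size $T$, the global search solves $\exp(O(\log^{n+1}T))$ convex problems. Under the exponential time hypothesis, no algorithm has a running time of this form with an exponent below $n-2$ when $n\ge4$.

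## I. Introduction

A port-Hamiltonian model describes a physical system by its energy, interconnection, dissipation and ports [1]. When all of these are learned from data, the dynamics contain a product of unknown maps, and the fitting problem is nonconvex. Convex formulations exist when part of the structure is fixed. Hu, Ortega and Yin [3] prove a representer theorem for a known symplectic structure. Vanelli, Monshizadeh and Hendrickx [4] test data consistency by semidefinite programming for a known input matrix and constant, strictly dissipative structure matrices.

The general problem was treated by Shali and van Waarde [2]. They model the Hamiltonian and the input map in reproducing kernel Hilbert spaces (RKHSs), and the remaining structure by a nonnegative operator. Their Theorem 1 shows that some minimizer is described by a nonnegative $nN\times nN$ matrix and two vectors of length $nN$. If three Gram matrices are invertible, their algorithm approaches a stationary point or a continuum of such points. No bound relative to the global minimum is given, and they name nonconvexity as one cause of a poor fit in their example.

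We study the same optimization problem and make three contributions. First, we prove a representer theorem of size linear in $N$ that covers all stationary points (Theorem 1). Second, we give an algorithm with a global guarantee and a single limit, without invertibility assumptions (Theorem 3). Third, we prove nearly matching lower bounds on the number of parameters (Proposition 5) and on the running time (Theorem 6).

Several tools come from earlier work. For convex losses and symmetric operators, positive-part formulas and duals of linear size are due to Marteau-Ferey, Bach and Rudi [5] and Muzellec, Bach and Rudi [6]. Eliminating the convex variables is the variable projection idea of [7]. The determinant in Theorem 3 is the one that defines information gain, and we estimate it as in [8]; see [9], [10] for the corresponding Gaussian rates. The single-limit argument follows [11]. The hardness proof uses a Boolean form of betweenness constraints [12] and wiring in a cube, as in [13]. Its new ingredient is an encoding of Boolean variables by the sign ambiguity of the Hamiltonian in lossless dynamics.

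Sections II and III fix the notation and the problem. Section IV contains the representer theorem, Section V the algorithm, and Section VI the lower bounds. Section VII gives an example and Section VIII concludes. A geometric construction is deferred to the appendix.

## II. Notation and preliminaries

We write $[N]=\{1,\dots,N\}$, $\operatorname{col}$ for vertical stacking, and $\iota_1,\dots,\iota_n$ for the standard basis of $\mathbb R^n$. The gradient is $\partial$, and $\partial^{\mathrm s}$ is the gradient of a kernel in its second argument.

### A. Hilbert spaces

An operator $Q$ on a real Hilbert space $\mathcal W$ is *nonnegative* if $\langle Qw,w\rangle\ge0$ for all $w$. It need not be self-adjoint. Let $\mathcal K$ be the cone of nonnegative Hilbert–Schmidt operators. Operators on $\mathcal W$ carry the Hilbert–Schmidt norm, and other linear maps carry the operator norm.

Write $S=S_+-S_-$ for the splitting of a self-adjoint operator into positive and negative parts. Skew-adjoint and self-adjoint operators are orthogonal, so the metric projection onto $\mathcal K$ is
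$$\Pi(A)=\tfrac12(A-A^*)+\tfrac12(A+A^*)_+ .$$

### B. Gaussian kernels

Let $k_\sigma(\xi,\xi')=\exp(-\|\xi-\xi'\|^2/(2\sigma^2))$. The functions
$$\psi_\nu(\xi)=\xi^\nu e^{-\|\xi\|^2/2}/\sqrt{\nu!},$$
indexed by multi-indices $\nu$, form an orthonormal basis of the RKHS of $k_1$ [16, Sec. 4.4]. For unit vectors $v_j$ and a standard normal vector $\omega$, the derivative reproducing property [15] gives $|\partial_{v_1}\cdots\partial_{v_l}H|^2\le\|H\|^2\,\mathbb E\prod_j(v_j^\top\omega)^2$. In particular,
$$\|\partial H(\xi)-\partial H(\xi')\|\le2\|H\|\,\|\xi-\xi'\|,\qquad|\partial_1\partial_2^2H|\le2\|H\|.\tag{1}$$

### C. Semialgebraic functions

We use the Łojasiewicz inequality in the following form [17]. Let $V$ be continuously differentiable and semialgebraic, and let $\partial V(\bar z)=0$. Then there are $a>0$ and $\theta\in(0,1)$ such that, near $\bar z$,
$$|V(z)-V(\bar z)|^\theta\le a\|\partial V(z)\|.\tag{2}$$

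## III. Problem formulation

Consider the system
$$\dot x=-F(x)\partial H(x)+G(x)u,\qquad y=G(x)^\top\partial H(x),$$
with $x\in\mathbb R^n$ and $u,y\in\mathbb R^m$. Here $F=R-J$, where $J$ is skew-symmetric and $R$ is symmetric positive semidefinite.

The model class is that of [2]:

- $H$ lies in an RKHS $\mathcal H$ with a twice continuously differentiable kernel $\mathfrak h$.
- The columns of $G$ lie in an RKHS $\mathcal G$ with matrix-valued kernel $\mathfrak g$.
- $F=\phi(\cdot)^*Q\phi(\cdot)$ with $Q\in\mathcal K$, where $\phi(x):\mathbb R^n\to\mathcal W$ is a feature map with kernel $\mathfrak f(x,x')=\phi(x)^*\phi(x')$.

Given samples $(x_i,\dot x_i,u_i,y_i)$, $i\in[N]$, define the efforts and residuals
$$e_i=\partial H(x_i),\qquad r_i=\dot x_i+F(x_i)e_i-G(x_i)u_i,\qquad s_i=\eta\,(y_i-G(x_i)^\top e_i).$$
The flag $\eta\in\{0,1\}$ says whether outputs are used. Dropping the index denotes stacking. For $\alpha,\beta,\gamma>0$, the problem is
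$$\min_{\mathcal K\times\mathcal H\times\mathcal G^m}\ C(Q,H,G)=\|r\|^2+\|s\|^2+\alpha\|Q\|^2+\beta\|H\|^2+\gamma\|G\|^2.\tag{3}$$
The case $\eta=0$, $m=1$ is problem (17) of [2]. Let $V^*$ be the optimal value. A feasible triple is *stationary* if the derivative of $C$ toward every feasible triple is nonnegative. All local minimizers are stationary.

For complexity statements, we call an instance *Gaussian* if $\mathfrak f=k_{\sigma_F}I$, $\mathfrak h=k_1$, $\mathfrak g=k_{\sigma_G}I$ and all $x_i\in[-1,1]^n$. It has *size* $T\ge16$ if $n,m,N\le T$ and all numbers specifying it are fractions whose numerators and denominators are at most $T$ in absolute value. We put
$$\omega_T=\log T/\log\log T.$$

## IV. Representer theorem

In this section we express $Q$ and $G$ through the residuals and then eliminate them.

Put $\phi_i=\phi(x_i)$ and $\Phi=[\phi_1\ \cdots\ \phi_N]$. Let $\mathbf F=\Phi^*\Phi$ and $\mathbf G$ be the Gram matrices of $\mathfrak f$ and $\mathfrak g$. By the derivative reproducing property ([15], [2, Appendix]), the map $DH=\operatorname{col}(\partial H(x_i))$ is bounded, and
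$$D^*c=\sum_i\partial^{\mathrm s}\mathfrak h(\cdot,x_i)^\top c_i.$$

Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the nonzero eigenvalues of $\mathbf H=DD^*$, with orthonormal eigenvectors $w_j$. Thus $d\le nN$, and we set $\lambda_{d+1}=0$. For $z\in\mathbb R^d$, define
$$H_z=\sum_jz_j\lambda_j^{-1/2}D^*w_j,\qquad V(z)=\min_{Q\in\mathcal K,\ G\in\mathcal G^m}C(Q,H_z,G).$$
This inner problem is strongly convex, so it has a unique minimizer $(Q_z,G_z)$. We have $\|H_z\|=\|z\|$ and $DH_z=Ez$, where $E$ has columns $\sqrt{\lambda_j}w_j$. Finally, let
$$A(r,e)=-\frac1\alpha\sum_i\phi_ir_ie_i^\top\phi_i^*,\qquad\hat G(r,s,e)=\frac1\gamma\sum_i\mathfrak g(\cdot,x_i)(r_iu_i^\top+\eta\,e_is_i^\top),$$
$$\kappa=\max_i\max\Big\{\frac{\|\mathfrak f(x_i,x_i)\|^2}{\alpha},\ \frac{\eta\|\mathfrak g(x_i,x_i)\|}{\gamma}\Big\},\qquad\tau=\frac{\kappa V(0)}\beta .$$

**Theorem 1.** *Problem (3) has a minimizer, and the following statements hold.*

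1) *Every stationary point has the form*
$$Q=\Pi(A(r,e)),\qquad H=D^*c,\qquad G=\hat G(r,s,e),\qquad e=\mathbf Hc,\tag{4}$$
*where $(r,s)$ is its residual and $c\in\mathbb R^{nN}$. For $\eta=0$, it is therefore determined by the $2nN$ numbers $(r,c)$.*

2) *Its interconnection and dissipation maps are*
$$J=\frac1{2\alpha}\sum_{i=1}^N\mathfrak f(\cdot,x_i)(r_ie_i^\top-e_ir_i^\top)\mathfrak f(\cdot,x_i)^\top,\qquad R=\sum_{l=1}^NR_lR_l^\top,$$
*where each $R_l$ is a linear combination of the $2N$ maps $\mathfrak f(\cdot,x_i)r_i$ and $\mathfrak f(\cdot,x_i)e_i$.*

3) *The function $V$ is continuously differentiable, semialgebraic and coercive. The map $z\mapsto(Q_z,H_z,G_z)$ is a bijection between the stationary points of $V$ and those of (3). The same holds for local minimizers and for global minimizers.*

4) *For $0\le k\le d$,*
$$\min\{V(z):z_j=0\text{ for }j>k\}\le\big(1+\tfrac14\tau\lambda_{k+1}\big)V^*.$$

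*Proof.* 1) For a given triple, let $W$ be the linear map
$$e\mapsto\big(\operatorname{col}(F(x_i)e_i),\ \operatorname{col}(-\eta\,G(x_i)^\top e_i)\big).$$
The gradients of $C$ with respect to $Q$, $H$ and $G$ are, respectively,
$$2\alpha\big(Q-A(r,e)\big),\qquad2\beta H+2D^*W^\top(r,s),\qquad2\gamma\big(G-\hat G(r,s,e)\big).$$
Stationarity means that the last two vanish and that $\langle Q-A(r,e),Q'-Q\rangle\ge0$ for all $Q'\in\mathcal K$. This inequality characterizes $Q=\Pi(A(r,e))$. Hence (4) holds with $c=-W^\top(r,s)/\beta$.

2) The skew-adjoint part of $Q$ is that of $A(r,e)$, which gives $J$. Let $S$ be the self-adjoint part of $A(r,e)$. Its quadratic form vanishes on the orthogonal complement of the $N$ vectors $\phi_ie_i$, so $S$ has at most $N$ positive eigenvalues. Thus $S_+=\sum_{l=1}^Nv_lv_l^*$ with $v_l\in\operatorname{im}S\subset\operatorname{span}\{\phi_ir_i,\phi_ie_i\}$. Take $R_l=\phi(\cdot)^*v_l$.

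3) The pair $(Q_z,G_z)$ satisfies the equations for $Q$ and $G$ in (4). Therefore
$$Q_z=\Phi M\Phi^*,\qquad G_z=\sum_i\mathfrak g(\cdot,x_i)v_i,\tag{5}$$
with $v_i\in\mathbb R^{n\times m}$ and the nonnegative matrix $M=\Phi^\dagger Q_z(\Phi^\dagger)^*$. So $V$ is a partial minimum of a polynomial in $(z,M,v)$ over a semialgebraic set, and is semialgebraic.

Comparison with $(Q,G)=(0,0)$ gives $\alpha\|Q_z\|^2+\gamma\|G_z\|^2\le C(0,0,0)$. By (5), the inner minimizers thus lie in a compact set independent of $z$. Being unique, they depend continuously on $z$. Danskin's theorem shows that $V$ is continuously differentiable, with
$$\partial V(z)=2\beta z+2E^\top W_z^\top(r,s),\tag{6}$$
where $W_z$ and $(r,s)$ belong to $(Q_z,H_z,G_z)$. Since $V(z)\ge\beta\|z\|^2$, it is coercive and attains its minimum.

Any $H$ splits orthogonally as $H_z+H^\perp$ with $DH^\perp=0$, and then
$$C(Q,H,G)=C(Q,H_z,G)+\beta\|H^\perp\|^2\ge V(z).\tag{7}$$
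A triple is stationary exactly when $(Q,G)$ is optimal for its $H$ and the gradient in $H$ vanishes. By (6) and (7), this means that it equals $(Q_z,H_z,G_z)$ with $\partial V(z)=0$. By (7), local and global minimizers of $V$ give local and global minimizers of (3). The converse follows from the continuity of $z\mapsto(Q_z,H_z,G_z)$.

4) The cost $C(Q_z,H_{z+h},G_z)$ is quadratic in $h$. Hence
$$V(z+h)\le V(z)+\partial V(z)^\top h+h^\top P_zh,\qquad P_z=\beta I+E^\top W_z^\top W_zE.\tag{8}$$
Put $p(z)=\alpha\|Q_z\|^2+\gamma\|G_z\|^2\le V(z)$. We have $\|F(x_i)\|\le\|\mathfrak f(x_i,x_i)\|\|Q\|$ and $\|G(x_i)\|^2\le\|\mathfrak g(x_i,x_i)\|\|G\|^2$. Therefore $\|W_z\|^2\le\kappa p(z)$, and
$$\beta I\le P_z\le\operatorname{diag}(\beta+\kappa p(z)\lambda_j).\tag{9}$$

Let $z^*$ be a global minimizer, with $p=p(z^*)$ and misfit $\ell=\|r\|^2+\|s\|^2$. Then $V^*=p+\ell+\beta\|z^*\|^2$. Setting (6) to zero gives
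$$\beta^2\sum_j(z_j^*)^2/\lambda_j\le\kappa p\ell.\tag{10}$$
Consequently,
$$\sum_{j>k}(\beta+\kappa p\lambda_j)(z_j^*)^2\le\frac{\kappa\lambda_{k+1}}\beta\,p\,(\ell+\beta\|z^*\|^2)\le\frac{\tau\lambda_{k+1}}4V^*,\tag{11}$$
because $p(V^*-p)\le(V^*)^2/4$ and $V^*\le V(0)$. Now apply (8) and (9) at $z^*$, with $h$ cancelling the coordinates beyond $k$. ∎

By (5), Theorem 1 contains [2, Theorem 1]. The matrix $M$ is not needed to evaluate $V$ either, as the following counterpart of the duals in [5], [6] shows.

**Corollary 2.** *With $e=Ez$,*
$$V(z)=\beta\|z\|^2+\max_{r,s}\Big\{2r^\top\dot x+2\eta s^\top y-\|r\|^2-\|s\|^2-\alpha\|\Pi(A(r,e))\|^2-\gamma\|\hat G(r,s,e)\|^2\Big\}.$$
*The maximization is unconstrained and strongly concave. Its solution is the residual of $(Q_z,H_z,G_z)$.*

*Proof.* Let $(r',s')$ be the residual of $(Q,H_z,G)$. In the cost, bound $\|r'\|^2+\|s'\|^2$ from below by $2r^\top r'+2s^\top s'-\|r\|^2-\|s\|^2$, and note that
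$$r^\top r'+s^\top s'=r^\top\dot x+\eta s^\top y-\alpha\langle A(r,e),Q\rangle-\gamma\langle\hat G(r,s,e),G\rangle.$$
The resulting bound is minimized by $Q=\Pi(A(r,e))$ and $G=\hat G(r,s,e)$, which gives the displayed objective. It is a minimum of affine functions of $(r,s)$ minus $\|r\|^2+\|s\|^2$, hence strongly concave. If $(r,s)$ is the residual of $(Q_z,H_z,G_z)$, the minimizing pair is $(Q_z,G_z)$ and the bound is an equality. ∎

*Remark 1.* The projection needs only an eigendecomposition of order $2N$, whatever $n$ is. Let $\Psi$ have columns $\phi_1r_1,\dots,\phi_Nr_N,\phi_1e_1,\dots,\phi_Ne_N$. The matrix $\Sigma=(\Psi^*\Psi)^{1/2}$ is computed from values of $\mathfrak f$, and the polar decomposition $\Psi=U\Sigma$ gives
$$\Pi(A(r,e))=U\,\Pi\Big(-\tfrac1\alpha\Sigma\begin{bmatrix}0&I\\0&0\end{bmatrix}\Sigma\Big)U^*.$$

## V. Optimization algorithm

We now minimize $V$ globally. A finite search in the leading coordinates is followed by a descent iteration.

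### A. Candidate set

Fix $\varepsilon\in(0,1]$. Put $\mu_j=\tau\lambda_j$, and let $k$ be the number of indices with $\mu_j>\varepsilon$. If $k=0$, let $Z=\{0\}$. Otherwise, let $Z$ consist of the vectors
$$z_j=\zeta_j\sqrt{\frac{\varepsilon v}{k\beta(1+\mu_j)}}\quad(j\le k),\qquad z_j=0\quad(j>k).\tag{12}$$
Here $v=2^{-l}V(0)$ for an integer $0\le l\le\log_2(1+\mu_1/4)$, and $\zeta$ is an integer point of the ellipsoid
$$\mathcal E=\Big\{\zeta\in\mathbb R^k:\sum_j\varepsilon\zeta_j^2/\mu_j\le k\Big\}.$$

### B. Iterative algorithm

**Algorithm 1.**

1. Choose $z^0$ minimizing $V$ over $Z$.
2. For $t=0,1,\dots$, set $z^{t+1}=z^t-\frac12P_{z^t}^{-1}\partial V(z^t)$.

Each candidate and each iteration requires one convex problem from Corollary 2.

### C. Convergence analysis

**Theorem 3.** *For arbitrary kernels and data as in Section III,*
$$|Z|\le\Delta^4,\qquad\Delta=\det\big(I+\tfrac\tau\varepsilon\mathbf H\big).$$
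*The triples $(Q_{z^t},H_{z^t},G_{z^t})$ converge to a single stationary point of (3). All of them, and their limit, have cost at most $(1+3\varepsilon)V^*$.*

*Proof.* We first treat Step 1. If $k=0$, the bound on $V(z^0)$ is Theorem 1(4), so let $k\ge1$.

The semiaxes of $\mathcal E$ are $\sqrt k\,a_j$ with $a_j=\sqrt{\mu_j/\varepsilon}>1$. Hence the unit cubes centred at its integer points lie in $\frac32\mathcal E$. The unit ball has volume at most $(2\pi\mathrm e/k)^{k/2}$, so the number of these points is at most
$$\prod_{j\le k}8a_j\le\prod_{j\le k}(1+a_j^2)^3\le\Delta^3.$$
There are at most $1+\mu_1\le\Delta$ values of $v$, which bounds $|Z|$.

Theorem 1(4), with no coordinates retained, gives $V(0)\le(1+\mu_1/4)V^*$. So one value of $v$ lies in $[V^*,2V^*]$. By (10),
$$\beta\sum_j(z_j^*)^2(1+1/\mu_j)\le\beta\|z^*\|^2+p\ell/V(0)\le v.$$
Thus the first $k$ coordinates of $z^*$ have the form (12) for a real vector $\zeta\in\mathcal E$. Rounding its entries toward zero gives $z\in Z$ with
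$$\sum_{j\le k}\beta(1+\mu_j)(z_j-z_j^*)^2\le\varepsilon v.$$
By (8), (9) and (11), $V(z)\le V^*+\varepsilon v+\varepsilon V^*/4\le(1+3\varepsilon)V^*$.

For Step 2, put $h^t=z^{t+1}-z^t$. From (8) and (9),
$$V(z^t)-V(z^{t+1})\ge\beta\|h^t\|^2,\qquad\|\partial V(z^t)\|\le2\big(\beta+\kappa\lambda_1V(z^0)\big)\|h^t\|.\tag{13}$$
So the costs decrease, the iterates are bounded, and $\partial V(z^t)\to0$. Let $\bar z$ be an accumulation point, which is stationary.

If $V(z^t)=V(\bar z)$ for some $t$, the sequence is eventually constant. Otherwise, put $\chi_t=(V(z^t)-V(\bar z))^{1-\theta}$, with $\theta$ from (2). Concavity of the power, (2) and (13) give a constant $a'$ such that
$$\|h^t\|\le a'(\chi_t-\chi_{t+1})$$
whenever $z^t$ lies in a fixed ball around $\bar z$. Choose $t$ with $\|z^t-\bar z\|+a'\chi_t$ smaller than its radius. By induction, the later iterates remain in the ball and their steps are summable. Hence $z^t\to\bar z$, and the triples converge by continuity. ∎

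**Corollary 4.** *Fix $n$. For Gaussian instances of size $T$ and $\varepsilon\ge1/T$,*
$$k=O(\omega_T^{\,n}),\qquad|Z|\le\exp\big(O(\omega_T^{\,n}\log T)\big).$$

*Proof.* We have $\tau/\varepsilon\le2T^7$, $\operatorname{tr}\mathbf H=nN$, and $\mathbf H=\sum_\nu(D\psi_\nu)(D\psi_\nu)^\top$. On the cube, $\|\partial\psi_\nu\|^2\le n(|\nu|+1)^2/\nu!$. So the terms with $|\nu|>L$ have total trace at most
$$nN\sum_{l>L}(l+1)^2n^l/l!,$$
which is below $1/(2T^7)$ for some $L=O(\omega_T)$. The other terms have total rank at most $(L+1)^n$. Weyl's inequalities give $\sum_{j>(L+1)^n}\mu_j/\varepsilon\le1$. Hence $k\le(L+1)^n$ and $\log\Delta\le(L+1)^n\log(1+2nNT^7)+1$. ∎

*Remark 2.* In this setting each candidate is cheap. In the variable $\vartheta=(\sqrt\alpha Q,\sqrt\gamma G)$, the inner problem minimizes $\|b+\mathcal A\vartheta\|^2+\|\vartheta\|^2$ over a cone, with $\|\mathcal A\|\le T^{O(1)}$ for $z\in Z$. Its value is at least $\|b\|^2/(1+\|\mathcal A\|^2)$. Projected gradient descent from zero therefore reaches relative accuracy $1/T$ in $T^{O(1)}$ steps. At this accuracy, the bound of Corollary 4 also holds for the number of arithmetic operations, kernel evaluations and symmetric eigendecompositions in Step 1.

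## VI. Lower bounds

This section shows that little can be gained in the size of the representation or in the running time.

### A. Number of parameters

Let $\eta=0$ and fix everything except $\dot x\in\mathbb R^{nN}$. Call a set of triples *sufficient* if it contains a minimizer of (3) for every $\dot x$. Formula (4) gives a sufficient set that is a locally Lipschitz image of $\mathbb R^{2nN}$. This is optimal up to a factor of two, and no linear parametrization achieves linear size.

**Proposition 5.**

1) *If $\mathbf G$ is invertible and all $u_i\ne0$, no locally Lipschitz image of $\mathbb R^k$ with $k<nN$ is sufficient.*

2) *For Gaussian instances with $n\ge2$ and distinct $x_i$, every sufficient set spans a space of dimension at least $N(N-1)/2$.*

*Proof.* 1) At a minimizer, $\operatorname{col}(G(x_i))=\gamma^{-1}\mathbf G\operatorname{col}(r_iu_i^\top)$. So $r$ is a fixed bounded linear function of $G$. Then $\dot x_i=r_i-F(x_i)e_i+G(x_i)u_i$ is a fixed locally Lipschitz function of the minimizer. A sufficient image of $\mathbb R^k$ would give a locally Lipschitz surjection $\mathbb R^k\to\mathbb R^{nN}$, which is impossible.

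2) Fix $i\ne j$ and a unit vector $a\perp x_i-x_j$. Let $\rho\in\mathbb R^{nN}$ have blocks $\rho_i=-a$, $\rho_j=ta$, and zero elsewhere. Maximize
$$b(Q,H)=-\sum_l\rho_l^\top F(x_l)\partial H(x_l)$$
over $Q\in\mathcal K$ and $H\in\mathcal H$ of unit norm. For $t=0$, the Cauchy–Schwarz inequality and nonnegativity of $Q$ show that the only maximizer is
$$Q=\phi_iaa^\top\phi_i^*,\qquad H=\partial^{\mathrm s}\mathfrak h(\cdot,x_i)^\top a.$$
It has $e_i=a$ and $e_j=\mathfrak h(x_i,x_j)a$. For small $t$, the maximum is positive, so orthogonal projection shows that all maximizers have $Q=\Phi M\Phi^*$ and $H\in\operatorname{im}D^*$. By compactness, they tend to the displayed pair as $t\to0$.

Fix a small $t>0$ and scale $\rho$ so that the maximum is $\sqrt{\alpha\beta}$. Scale a maximizer $(Q_0,H_0)$ to $\alpha\|Q_0\|^2=\beta\|H_0\|^2=1$. Put $G_0=\hat G(\rho,0,0)$, and choose $\dot x$ so that $(Q_0,H_0,G_0)$ has residual $\rho$. Expanding the square, as in optimality certificates for matrix factorization [19], gives
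$$C(Q,H,G)-C(Q_0,H_0,G_0)=\|r-\rho\|^2+\gamma\|G-G_0\|^2+\big(\alpha\|Q\|^2+\beta\|H\|^2-2b(Q,H)\big).$$
All three terms are nonnegative, so they vanish at every minimizer. Such a minimizer has $r=\rho$ and $G=G_0$, hence $b(Q,H)=1$, and its normalization maximizes $b$.

By (4), the skew-adjoint part of its $Q=\Phi M\Phi^*$ comes from a block-diagonal matrix. Its self-adjoint part is $S_+$, where $S=\phi_iX_i\phi_i^*+\phi_jX_j\phi_j^*$. The symmetric matrices $X_i$ and $X_j$ are positive multiples of matrices close to $aa^\top$ and $-aa^\top$. Thus $(X_i)_+(X_j)_-\ne0$.

Since $\Phi$ is injective, $M$ is unique, and it is supported on the block indices $\{i,j\}$. Suppose that $M_{ij}=0$. Then $S_\pm=\Phi Y^\pm\Phi^*$ with $Y^\pm$ block diagonal and positive semidefinite. From $S_+S_-=0$ and positivity of the Gaussian kernel, we get $Y_l^+Y_{l'}^-=0$ for all $l,l'$. Taking $l=l'$ gives $Y_l^\pm=(X_l)_\pm$, and taking $(l,l')=(i,j)$ gives a contradiction.

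So $M_{ij}\neq0$, and the minimizers obtained for different pairs $\{i,j\}$ are linearly independent. ∎

### B. Running time

We use the following consequence of the exponential time hypothesis (ETH): 3-SAT with $K$ clauses cannot be decided in time $2^{o(K)}$ [18]. Time is measured on a Turing machine.

**Theorem 6.** *Consider the task of computing a number in $[V^*,\,T^{1/112}V^*]$ for a Gaussian instance of size $T$.*

1) *Unless $\mathrm P=\mathrm{NP}$, this cannot be done in time $T^{O(1)}$.*

2) *Under ETH, for each fixed $n\ge4$, it cannot be done in time $\exp(o(\omega_T^{\,n-2}))$.*

*Both statements hold for $\eta=0$, $m=1$ and zero inputs.*

The idea is as follows. Samples with opposite velocities force $\partial H$ to be nonzero and nearly parallel to $\iota_1$, but leave its sign free. Continuity carries this sign along curves, and three nearby curves cannot have alternating signs.

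A *triple system* has a finite set of nodes, two of which are named $\mathsf t$ and $\mathsf f$, and $K$ ordered triples $(v_{k0},v_{k1},v_{k2})$ that together contain every node. It is *satisfiable* if there are signs $\chi(v)\in\{\pm1\}$ with $\chi(\mathsf t)=1$, $\chi(\mathsf f)=-1$, and
$$\chi(v_{k1})\in\{\chi(v_{k0}),\chi(v_{k2})\}\qquad\text{for all }k.$$

There is a linear reduction from 3-SAT. Use the triple $(X,\mathsf f,\neg X)$ for each variable $X$. For each clause $l_1\vee l_2\vee l_3$, use a new node $o$ and the triples $(l_1,o,l_2)$ and $(o,\mathsf t,l_3)$. These force a positive literal in each clause and forbid two complementary positive literals. Conversely, a satisfying assignment extends by $\chi(o)=\max\{\chi(l_1),\chi(l_2)\}$.

A *drawing* of a triple system is a graph with rational vertices and straight edges, embedded in $\{0\}\times[0,\frac12]^{n-1}$. It consists of:

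- disjoint connected subgraphs $\Gamma_v$, one for each node, possibly single points;
- for each triple, a further vertex $b_k$ and three *spokes* $[b_k,a_{kj}]$, $j=0,1,2$, lying in $\{\xi_2=0\}$, where $a_{kj}$ is a vertex of $\Gamma_{v_{kj}}$.

A *labeling* assigns a number in $[-6,6]$ to each $\Gamma_v$ and each $b_k$, and is extended affinely along the spokes. An integer $B$ is a *bound* for the drawing if:

- $n$, $3K$ and the number of edges are at most $B$, and $e^{\|\xi\|^2/2}\le B$ on the drawing;
- every labeling is within $1/3$, on the drawing, of a polynomial $\sum_\nu g_\nu\xi^\nu$ with $\sum_\nu|g_\nu|(|\nu|+2)!\le B$.

Such a polynomial and its gradient are bounded by $B$ on $[-1,1]^n$. Drawings are constructed in the appendix.

**Lemma 7.** *Let a drawing have bound $B$, larger than an absolute constant. In time $B^{O(1)}$ one can construct a Gaussian instance of size $B^{112}$, in the same dimension, such that*

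- *$V^*=O(B^{-7/2})$ if the triple system is satisfiable, with an absolute implied constant;*
- *$V^*>1/(100B^2)$ otherwise.*

*Proof. Construction.* Put $\delta=B^{-7}$ and $b_{kj}=b_k+j\delta\iota_2$. Replace each spoke by the path
$$b_{kj}\ \to\ a_{kj}+j\delta\iota_2\ \to\ a_{kj}.$$
Let $\Gamma_v'$ be $\Gamma_v$ together with the paths attached to it. Divide every edge into $B\delta^{-4}$ equal parts, and call their endpoints *sites*. Neighbouring sites are at most $\delta^4$ apart.

A *cluster* is a set of $2(n-1)$ samples with velocities $\pm\iota_2,\dots,\pm\iota_n$. Attach one cluster to every site and $\delta^{-4}$ clusters to every $b_{kj}$. Attach one sample with velocity $-\iota_1$ to a site of $\Gamma_{\mathsf t}$, and one with velocity $\iota_1$ to a site of $\Gamma_{\mathsf f}$. Then $N=O(B^3\delta^{-4})\le\delta^{-5}$.

As states, choose distinct points of $\delta^{10}\mathbb Z^n\cap\{\xi_1=0\}$ within $\delta^4$ of their sites. This is possible by rounding and then shifting by at most $N$ lattice steps. Set
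$$u_i=0,\qquad\alpha=\beta=\delta^4,\qquad\gamma=\sigma_G=1,\qquad\sigma_F=\delta^{16}.$$
The size is $\delta^{-16}=B^{112}$. Off-diagonal entries of $\mathbf F$ are at most $\exp(-\delta^{-12}/2)$, so
$$\tfrac12I\le\mathbf F\le2I.\tag{14}$$

*Satisfiable systems.* Let $\chi$ be a solution. Define two labelings $\hat g_0,\hat g_1$, both equal to $2\chi(v)$ on $\Gamma_v$. At $b_k$, let $(\hat g_0,\hat g_1)$ be $\chi(v_{k0})$ times

- $(2,0)$ if the three signs agree;
- $(6,-4)$ if only the last sign differs;
- $(2,-4)$ if only the first sign differs.

Then $\chi(v_{kj})(\hat g_0+j\hat g_1)\ge2$ at both ends of the spoke $[b_k,a_{kj}]$, hence along it.

Let $g_0,g_1$ be the approximating polynomials. They satisfy $\chi(v)g_0\ge1$ and $\chi(v)g_1\ge1$ on $\Gamma_v$, and $\chi(v_{kj})(g_0+jg_1)\ge1$ on the spoke. Put
$$g=g_0+\xi_2g_1/\delta,\qquad H(\xi)=\xi_1\,g(\xi)\,e^{-\|\xi\|^2/2}.$$
Since $\xi_2\ge0$ on $\Gamma_v$ and the spokes were displaced by at most $2\delta$, we have $\chi(v)g\ge1-6\delta B$ on $\Gamma_v'$. The Lipschitz constant of $g$ on the cube is at most $3B/\delta$. So $\chi(v)g(x_i)\ge1/2$ for all samples attached to $\Gamma_v'$.

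Every state is within $3\delta$ of the drawing, which gives $e^{-\|x_i\|^2/2}\ge1/(2B)$. Therefore
$$e_i=\chi(v)\|e_i\|\iota_1,\qquad\|e_i\|\ge1/(4B).$$
Expansion in the basis $\psi_\nu$ gives $\|H\|\le2B/\delta$.

For cluster samples, put $F_i=(e_i\dot x_i^\top-\dot x_ie_i^\top)/\|e_i\|^2$. For the two remaining samples, put $F_i=\iota_1\iota_1^\top/\|e_i\|$. Each $F_i$ is nonnegative, satisfies $F_ie_i=-\dot x_i$, and has squared Frobenius norm at most $32B^2$. Thus
$$Q=\Phi\mathbf F^{-1}\operatorname{diag}(F_i)\mathbf F^{-1}\Phi^*\in\mathcal K$$
fits the data exactly, and (14) gives $\|Q\|=O(B\sqrt N)=O(B^{5/2}\delta^{-2})$. Take $G=0$ and rescale to $(tQ,H/t)$ with the best $t>0$. This yields
$$V^*\le2\delta^4\|Q\|\|H\|=O(B^{7/2}\delta)=O(B^{-7/2}).$$

*Small cost implies satisfiability.* Suppose that $C(Q,H,G)\le\theta^2$, where $\theta=1/(10B)$. Then $\|r_i\|\le\theta$ and $\|Q\|,\|H\|\le\theta\delta^{-2}$. Write $F_i=F(x_i)$. From $F_ie_i=r_i-\dot x_i$ and nonnegativity,
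$$\|e_i\|\ge\frac1{2\|F_i\|}\ge\frac{\delta^2}{2\theta},\qquad\dot x_i^\top e_i\le\theta\|e_i\|.$$
Let $\xi$ be the site of sample $i$. By (1), $\|\partial H(\xi)-e_i\|\le2\theta\delta^2\le\theta\|e_i\|$. It follows that
$$\|e_i\|\le2\|\partial H(\xi)\|,\qquad\dot x_i^\top\partial H(\xi)\le4\theta\|\partial H(\xi)\|.\tag{15}$$
Applied to a cluster, this gives $|\partial_lH(\xi)|\le4\theta\|\partial H(\xi)\|$ for all $l\ge2$. Since $16n\theta^2\le3/4$, every sample $i$ attached to $\xi$ satisfies
$$|\partial_1H(\xi)|\ge\tfrac12\|\partial H(\xi)\|\ge\frac1{8\|F_i\|}\ge\frac{\delta^2}{8\theta}.\tag{16}$$

Between neighbouring sites, $\partial_1H$ changes by at most $2\theta\delta^2<\delta^2/(8\theta)$. So it has a constant sign $\chi(v)$ on the sites of $\Gamma_v'$. Applying (15) and (16) to the samples with velocities $\mp\iota_1$ gives $\chi(\mathsf t)=1$ and $\chi(\mathsf f)=-1$.

The $F_i$ are the diagonal blocks of $\Phi^*Q\Phi$, so (14) gives $\sum_i\|F_i\|^2\le4\theta^2\delta^{-4}$. Each $b_{kj}$ carries at least $\delta^{-4}$ samples, one of which therefore has $\|F_i\|\le2\theta$. By (16), $|\partial_1H(b_{kj})|\ge1/(16\theta)$. If triple $k$ were violated, its signs would alternate, and (1) would give
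$$\frac1{4\theta}\le|\partial_1H(b_{k0})-2\partial_1H(b_{k1})+\partial_1H(b_{k2})|\le2\delta^2\|H\|\le2\theta.$$
This is false, so $\chi$ is a solution. ∎

*Proof of Theorem 6.* A bound of a drawing can always be increased. For large $B$, an approximation within the factor $T^{1/112}=B$ separates the two cases of Lemma 7.

Lemma A.1(1) gives $T=K^{O(1)}$, which proves the first statement.

For fixed $n\ge4$, Lemma A.1(2) gives $\log T=O(q\log q)$ with $q=O(K^{1/(n-2)})$. Hence $\omega_T^{\,n-2}=O(K)$. The construction takes time $2^{O(q\log q)}=2^{o(K)}$. An algorithm as in the second statement would therefore decide 3-SAT in time $2^{o(K)}$. ∎

## VII. Illustrative example

A single sample already separates stationarity from global optimality. Take a Gaussian instance with $n=N=1$, $\eta=0$, $u_1=0$, $\alpha=\beta=1$ and $\dot x_1=-b$, where $b>1$. Then $e_1=z$, and with $z_+=\max\{z,0\}$,
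$$V(z)=z^2+\min_{Q\ge0}\big((Qz-b)^2+Q^2\big)=z^2+\frac{b^2}{1+z_+^2}.$$
The stationary points are $z=0$, with cost $b^2$, and $z=\sqrt{b-1}$, with cost $2b-1$. The ratio of these costs is unbounded in $b$.

Step 2 alone, started at any $z\le0$, moves to $z=0$ and stays there. By Theorem 3, the full algorithm converges to the global minimizer whenever $(1+3\varepsilon)(2b-1)<b^2$.

## VIII. Conclusion

We replaced the quadratic-size representer theorem for port-Hamiltonian identification by one of linear size, which is the optimal order. The reduced problem can be solved to any relative accuracy. For Gaussian kernels in fixed dimension this takes quasi-polynomially many operations, and for $n\ge4$ quasi-polynomial time is necessary under ETH.

The exact exponent, between $n-2$ and $n+1$, remains open, as do lower bounds for $n\le3$. Our hard instances use a narrow kernel for $F$, and we do not know whether hardness persists for fixed $\sigma_F$. The global search is practical only when few eigenvalues of $\mathbf H$ exceed $\varepsilon/\tau$. The exact reduction and the convergence of the descent iteration do not depend on that search.

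## Appendix

We construct the drawings using two known results.

- *Routing* [14]. Every permutation of the grid $[q]^p$ is a product of $(2p-1)q$ rounds of disjoint swaps of grid neighbours. The rounds can be found in polynomial time, by odd–even sorting on paths and by decomposing regular bipartite multigraphs into perfect matchings.
- *Jackson's theorem* [20]. For fixed $n$, a $\Lambda$-Lipschitz function on $[-1,1]^n$ is uniformly within $O(\Lambda/L)$ of a polynomial of degree at most $L$.

**Lemma A.1.** *For a triple system with $K$ triples, one can compute in polynomial time:*

1) *a drawing with bound $B=O(K)$;*

2) *for each fixed $n\ge4$, a drawing in $\mathbb R^n$ with bound $B=2^{O(q\log q)}$, where $q=O(K^{1/(n-2)})$.*

*Proof.* 1) Let each $\Gamma_v$ be a single point. Place these points and the $b_k$ at distinct vectors $\iota_l/2$ with $l\ge3$. Then $n\le4K+2$, and the drawing lies in the ball of radius $1/2$. Each labeling is the restriction of a linear function with coefficients at most $12$ in absolute value.

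2) Let $q$ be the least multiple of $3$ with $q^{n-2}\ge3K$. Place the grid $[q]^{n-2}$ in the coordinates $\xi_3,\dots,\xi_n$, and regard $\xi_2$ as time. Split the grid into groups of three points consecutive in direction $\iota_3$. Assign one group to each triple as $a_{k0},a_{k1},a_{k2}$, and put $b_k=a_{k1}+\iota_4/4$.

Put a token for the node $v_{kj}$ at $a_{kj}$. Choose a permutation that sends the tokens of each node to consecutive vertices of a Hamiltonian path of the grid. Route it in $L=(2n-5)q$ rounds, each lasting one unit of time.

In a swap, one token moves straight along the grid edge. The other moves along two segments, passing at half time through the midpoint displaced by $1/4$ in another grid direction. The two tokens never meet. Tokens not sharing a swap stay at distance at least $1/2$ at each time. At time $L$, join the tokens of each node $v$ along the Hamiltonian path. These edges and the traces of its tokens form $\Gamma_v$.

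All vertices lie in $\frac14\mathbb Z^n$. Edges have length at most $2$ and meet only at common endpoints. Up to translation, only finitely many pairs of such edges are within distance $1$ of each other. So distances between disjoint edges and angles between adjacent edges are bounded below in terms of $n$. Every labeling is therefore $O(1)$-Lipschitz for the Euclidean distance.

Scale by $1/(2L)$ to obtain a drawing. Each labeling is now $O(q)$-Lipschitz. By McShane's extension and truncation, it extends to $[-1,1]^n$ with the same constant and values in $[-6,6]$. Jackson's theorem gives a polynomial of degree $O(q)$ within $1/3$ of this extension.

That polynomial is bounded by $7$ on the cube, so its tensor Chebyshev coefficients are at most $7\cdot2^n$. The absolute monomial coefficients of the Chebyshev polynomial of degree $l$ sum to at most $3^l$. Hence $\sum_\nu|g_\nu|=2^{O(q)}$ and $\sum_\nu|g_\nu|(|\nu|+2)!=2^{O(q\log q)}$. The drawing has $O(Kq)$ edges, so the other requirements on $B$ hold as well. ∎
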